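# Instance and Output Optimality of Acyclic Joins across the Levels of a Cluster

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal join algorithm in the massively parallel computation (MPC) model is optimal for one number of machines. A cluster has several such numbers: its $p$ servers are grouped into $q$ racks, and the traffic entering a rack is a load in its own right. We ask whether one execution can be optimal for the racks and for the servers at once. We study constant-round, tuple-based algorithms for acyclic joins with input size $\mathrm{IN}\ge p^{1+\epsilon}$ and output size $\mathrm{OUT}$.

For every r-hierarchical join, we give an algorithm that is instance-optimal at all levels simultaneously. For every other acyclic join, once $p$ exceeds a constant times $q^8$, there is an instance on which the two optimality ratios have product $\Omega(q)$, and no single instance forces more. Output-optimality has a different boundary. In the range $\mathrm{IN}\ge p^2$, $\mathrm{OUT}\le p\cdot\mathrm{IN}$, a tree of binary relations can always be joined output-optimally at both levels, up to polylogarithmic factors, if and only if its diameter is at most 3. For the line-4 join we determine the trade-off between the two loads in this range, again up to polylogarithmic factors. The same construction shows that tuple-based cache-oblivious algorithms for this join lose a factor $\tilde\Omega(\mathrm{IN}^{1/10})$ against cache-aware ones.

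## 1 Introduction

A join is a hypergraph $\mathcal Q=(\mathcal V,\mathcal E)$ with a vertex for each attribute and an edge for each of its $m$ relations. An instance $\mathcal R$ supplies a set of tuples $R(e)$ for each edge $e$. A *result* is a choice of one tuple per relation such that the chosen tuples agree on shared attributes. We write $\mathrm{IN}$ for the number of tuples and $\mathrm{OUT}$ for the number of results. A tuple that occurs in no result is *dangling*. The query is fixed, and the tilde notation hides factors polylogarithmic in $\mathrm{IN}$.

### 1.1 The model of computation

In the MPC model, $p$ servers start with equal shares of the input and exchange messages in rounds. The *load* is the most that one server receives in one round. A tuple or an $O(\log \mathrm{IN})$-bit integer counts as one unit, and outgoing messages are not limited.

Like Hu and Yi [14], we assume $\mathrm{IN}\ge p^{1+\epsilon}$, allow $O(1)$ rounds, and consider only *tuple-based* algorithms. These may copy tuples but not split or encode them, and they emit each result at a server that holds all of its tuples.

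Let $p$ be a power of two, and give the servers $(\log p)$-bit addresses. For a power of two $q\le p$, a *rack* consists of the servers that share their first $\log q$ bits. The *load at level $q$*, written $L(q)$, is the most that one rack receives from outside in one round. A unit addressed to several servers of a rack enters that rack once. Thus $L(q)$ is the load of the $q$-server algorithm obtained by merging each rack into one server. We count the initial data, so $L(q)\ge \mathrm{IN}/q$. Clearly
$$L(q)\le \frac pq\, L(p). \tag{1}$$
When $q$ is fixed, we call $L(q)$ the *rack load* and $L(p)$ the *server load*.

### 1.2 Optimality at several levels

A *cover* is a family of sets of input tuples such that each result has all its tuples in one of the sets. Let $\mathrm{OPT}(p,\mathcal R)$ be the least $L\ge \mathrm{IN}/p$ for which $\mathcal R$ has a cover by $p$ sets of size at most $L$.

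Every algorithm has load $\Omega(\mathrm{OPT}(p,\mathcal R))$ on $\mathcal R$. Some correct algorithm also attains this bound on $\mathcal R$: it tests whether the input is $\mathcal R$, uses the best cover if so, and runs any general algorithm otherwise.

For $\lambda_1,\lambda_2\ge1$, an algorithm is *$(\lambda_1,\lambda_2)$-instance-optimal* if, on every $\mathcal R$,
$$L(q)=O(\lambda_1\,\mathrm{OPT}(q,\mathcal R)),\qquad L(p)=O(\lambda_2\,\mathrm{OPT}(p,\mathcal R)).$$
We define *$(\lambda_1,\lambda_2)$-output-optimal* in the same way, replacing $\mathrm{OPT}$ by the best load that $q$, respectively $p$, servers can guarantee for the given input and output size.

A *nested cover* consists of *outer* and *inner* sets. The inner sets form a cover, and each is contained in an outer set, its *parent*. An execution yields a nested cover with $q$ outer sets of size $O(L(q))$ and $p$ inner sets of size $O(L(p))$. Our lower bounds are about nested covers, so they hold even for algorithms that know the instance in advance.

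### 1.3 Known bounds for one level

A join is *acyclic* if its edges can be arranged in a tree in which the edges containing any one attribute are connected. It is *hierarchical* if, for any two attributes, the sets of edges containing them are nested or disjoint. It is *r-hierarchical* if it becomes hierarchical when edges contained in other edges are deleted.

A *minimal path of length $k$* is a sequence of $k+1$ distinct attributes, two of which share an edge exactly when they are consecutive. A *tree join* is a join whose hypergraph is a tree, and the *line-$k$ join* is the path with $k$ edges.

For $S\subseteq\mathcal E$, let $\mathcal Q(\mathcal R,S)$ be the set of restrictions of results to the relations in $S$. A set of $L$ tuples contains at most $L^{|S|}$ of these, so
$$L_{\rm instance}(p,\mathcal R):=\max_{\emptyset\ne S\subseteq \mathcal E}\left(\frac{|\mathcal Q(\mathcal R,S)|}{p}\right)^{1/|S|}\le \mathrm{OPT}(p,\mathcal R).$$

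We use five published facts. The first four are due to Hu and Yi [14].

- **(F1)** An r-hierarchical join can be computed with load $O(\mathrm{IN}/p+L_{\rm instance}(p,\mathcal R))$, which is $O(\mathrm{IN}/p+\sqrt{\mathrm{OUT}/p})$.
- **(F2)** An acyclic join can be computed with load $O((\mathrm{IN}+\sqrt{\mathrm{IN}\cdot \mathrm{OUT}})/p)$.
- **(F3)** Let a join be acyclic but not r-hierarchical, and let $\mathrm{IN}\ge p^{3/2}$ and $\mathrm{IN}\le\mathrm{OUT}\le \mathrm{IN}^2$. Some instance with sizes $\Theta(\mathrm{IN})$ and $\Theta(\mathrm{OUT})$ requires load $\Omega\big(\min\{\frac{\sqrt{\mathrm{IN}\cdot \mathrm{OUT}}}{p\log \mathrm{IN}},\frac{\mathrm{IN}}{\sqrt p}\}\big)$.
- **(F4)** An acyclic join is r-hierarchical exactly when it has no minimal path of length 3.
- **(F5)** An acyclic join with fractional edge cover number $\rho$ can be computed with load $O(\mathrm{IN}/p^{1/\rho})$ [9, 11].

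By (1), the algorithm of (F2) meets its bound at every level. So when $\mathrm{OUT}\le q\cdot\mathrm{IN}$, it is output-optimal for racks and servers together, up to a logarithm, on every join covered by (F3).

The situation changes when $q\cdot\mathrm{IN}<\mathrm{OUT}<p\cdot \mathrm{IN}$. On the line-3 join, for instance, the racks then call for the worst-case algorithm, while the servers call for the output-sensitive one. The first may separate the very tuples that the second needs together. We ask whether such conflicts can be avoided.

### 1.4 Our results

| Acyclic joins | Instance-optimal ratios | Output-optimal ratios |
|---|---|---|
| r-hierarchical | $O(1)$ at all levels | $O(1)$ at all levels |
| trees of diameter 3 | $\lambda_1\lambda_2=\Omega(q)$ | $\lambda_1,\lambda_2=O(\log\mathrm{IN})$ |
| line-4 | $\lambda_1\lambda_2=\Omega(q)$ | $\lambda_1\lambda_2^2=\tilde\Theta(\sqrt q)$ |
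| with a minimal path of length 4 | $\lambda_1\lambda_2=\Omega(q)$ | $\lambda_1\lambda_2^2=\tilde\Omega(q^{1/\rho})$ |

*Table 1. The lower bounds assume $p\ge2^{17}q^8$ in the middle column and $p\ge q^{5/2}$ in the right column. The last three entries on the right concern the range $\mathrm{IN}\ge p^2$, $\mathrm{OUT}\le p\cdot\mathrm{IN}$.*

**Instance-optimality.** Section 3 strengthens (F1) so that one execution is optimal at every level, with a ratio independent of the number of levels. Section 4 shows that every other acyclic join can force a loss of $\Omega(\sqrt q)$ at one of two levels.

Hu and Yi showed that $L_{\rm instance}$ is unattainable on these joins, and noted that a larger per-instance bound might still be attainable. Our lower bound is measured against the true optimum, so with two levels it rules out instance-optimality altogether.

**Output-optimality.** In the range of Table 1, the two levels can be reconciled for tree joins of diameter 3, including the line-3 join (Section 4.3). They cannot be reconciled for the line-4 join (Section 5).

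Write $K=\mathrm{OUT}/\mathrm{IN}$. For $\mathrm{IN}\ge p^2$, $q\le K\le p$ and $1\le s\le\sqrt q$, the best server load compatible with rack load $O(\mathrm{IN}/s)$ is
$$\tilde\Theta\left(\frac{\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}}{p}\cdot\Phi\right),\qquad \Phi=\max\left\{1,\ \min\left\{\sqrt s,\ \frac{s\sqrt K}{q},\ \sqrt{\frac pK}\right\}\right\}. \tag{2}$$
For $q^2\le K\le p/\sqrt q$, this reads
$$L(q)\cdot L(p)^2=\tilde\Theta(\mathrm{IN}^2\cdot\mathrm{OUT}/p^2).$$
Section 6 derives consequences for cache-oblivious algorithms.

### 1.5 Other related results

Evaluating an algorithm after merging its processors is the *folding* of Bilardi et al. [4]. They obtain optimal network-oblivious algorithms for matrix multiplication, FFT and sorting, and an impossibility result for broadcast. Hu, Koutris and Blanas [10] study set intersection, Cartesian products and sorting on tree networks. Recent work on general joins, such as [8], concerns the worst-case load at one level.

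The closest precedent for our lower bounds is due to Bilardi and Peserico [3]. They construct computations for which every schedule is polynomially suboptimal on some memory hierarchy. Brodal and Fagerberg [5] prove limits of cache-oblivious algorithms [7] for sorting and permuting. Here the conflict arises for fixed, small queries. For the line-4 join it persists when the benchmark depends only on the input and output size.

## 2 MPC Primitives

Sorting, prefix sums, sum-by-key, multi-search (batched predecessor search) and packing weighted items into groups take $O(1)$ rounds and load $O(\mathrm{IN}/p)$. So do removing the dangling tuples of an acyclic join and computing $\mathrm{OUT}$ [12, 14]. By (1), these steps have linear load at every level. They can also be run inside one rack. Using $O(q)$ racks of $O(p/q)$ servers each changes the loads by a constant factor.

**Chopping.** This is the usual treatment of skew in a binary join [2, 12]. Suppose key $v$ has $a_v$ left tuples and $b_v$ right tuples. Cut both lists into chunks of size $\Delta$, the last of which may be smaller, and call each pair of a left and a right chunk a *task*. Each result lies in exactly one task. The tasks have total size
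$$\sum_v\big(a_v\lceil b_v/\Delta\rceil+b_v\lceil a_v/\Delta\rceil\big)\le\sum_v(a_v+b_v)+\frac2\Delta\sum_va_vb_v. \tag{3}$$

**Unranking.** Order the results of a line join lexicographically. A batch of requests of the form "return the $i$-th result starting at value $v$" can be answered with load linear in the input size plus the number of requests. As in [6], label each tuple with its number of completions and take prefix sums. Then resolve the requests with one multi-search per relation.

**Embedding a line join [14].** If $\mathcal Q$ has a minimal path of length $k$, an instance of the line-$k$ join gives an instance of $\mathcal Q$. Attributes off the path receive a single value. An edge meets the path in two consecutive attributes, in one, or in none. Its relation is, respectively, a copy of the corresponding line relation, all values of that attribute, or one tuple.

The results of the two instances correspond bijectively. Each tuple of a new result is determined by a single tuple of the old one. Hence the input size and the sizes of covers and nested covers change by constant factors only.

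## 3 r-Hierarchical Joins

Applying (F1) recursively, level by level, would lose a constant factor at each of the $\log p$ levels. Instead, we give each tuple a *pattern*, an infinite string over $\{0,1,*\}$ that does not depend on $p$. A bit string of length $t$ *matches* a pattern if the two agree in each of the first $t$ positions where the pattern is not $*$. Each tuple is sent to all servers whose address matches its pattern. These servers form a subcube, as in the HyperCube algorithm [1].

### 3.1 Assigning the patterns

Remove the dangling tuples, and stop if nothing remains. If $e\subseteq e'$, attach each tuple of $R(e)$ to the tuples of $R(e')$ that extend it, and delete $e$. This leaves a hierarchical join and does not increase $L_{\rm instance}$.

The results now have a standard factorized expression [15]. A single relation is the union of its tuples. A disconnected join is a product of two smaller joins. Any other hierarchical join has an attribute common to all relations, and is the union of the residual joins over its values. The expression has constant depth and contains each tuple once.

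Let $F$ be a subexpression involving $m_F$ relations. Let $N_k(F)$ be the number of restrictions of its results to $k$ relations, summed over all choices of those relations. Then $N_0(F)=1$, and $N_1(F)$ is the number of tuples in $F$. For $k\ge1$, $N_k$ is additive over unions, and
$$N_k(G\times H)=\sum_iN_i(G)\,N_{k-i}(H).$$
Define
$$\ell_F(t)=\max_{1\le k\le m_F}\big(N_k(F)/2^t\big)^{1/k}.$$
Then $\frac12\ell_F(t)\le\ell_F(t+1)\le2^{-1/m}\ell_F(t)$. For the whole expression, $\ell_F(\log q)=O(L_{\rm instance}(q,\mathcal R))$.

Patterns are defined bottom-up. A single tuple has the pattern consisting only of stars.

**Case (1): $F=\bigcup_aF_a$.** Set
$$w_a=\frac1{m_F}\sum_{k=1}^{m_F}\frac{N_k(F_a)}{N_k(F)}.$$
These weights sum to 1. So there is a prefix-free code, the Shannon code, with words $\kappa_a$ of length $\lceil\log(1/w_a)\rceil$. Put $\kappa_a$ in front of the pattern of every tuple of $F_a$. For every $k\ge1$,
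$$N_k(F_a)\le m\,w_aN_k(F)\le 2m\cdot2^{-|\kappa_a|}N_k(F). \tag{4}$$

**Case (2): $F=G\times H$.** Hand out the positions $1,2,\dots$ in order. When $G$ has $i$ positions and $H$ has $j$, the next position goes to $G$ if $\ell_G(i)\ge\ell_H(j)$, and to $H$ otherwise. A tuple writes its old pattern in the positions of its own factor, and stars elsewhere. This adapts the rule of halving the longest dimension in [7].

By induction, the patterns of the tuples of one result never have a 0 and a 1 in the same position. Hence some server receives all of these tuples.

### 3.2 Analysis

**Lemma 1.** *A bit string $\sigma$ of length $t$ matches the patterns of $O(1+\ell_F(t))$ tuples of $F$.*

*Proof.* We use induction on the depth of $F$, losing a constant factor per step. A single tuple is trivial.

Let $F$ be a union. If $\sigma$ starts with some $\kappa_a$, only tuples of $F_a$ can match. By (4), $\ell_{F_a}(t-|\kappa_a|)\le2m\,\ell_F(t)$, and the induction hypothesis applies. Otherwise, every codeword consistent with $\sigma$ extends $\sigma$. Prefix-freeness gives $\sum2^{-|\kappa_a|}\le2^{-t}$ over these words. By (4), their subexpressions contain at most $2m\,2^{-t}N_1(F)\le2m\,\ell_F(t)$ tuples in total.

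Let $F=G\times H$, and suppose that $G$ and $H$ own $i$ and $j$ of the first $t$ positions. It suffices to show that $\ell_G(i)$ and $\ell_H(j)$ are at most $U:=4\ell_F(t)$. For $t\le1$, both are at most $\ell_F(0)\le2\ell_F(t)$.

For $t\ge2$, let $i^*\ge0$ be least with $\ell_G(i^*)\le U$, and define $j^*$ likewise for $H$. Then $2^{i^*}<2\max_{k\ge0}N_k(G)/U^k$, and similarly for $j^*$. Since $N_k(F)\le2^t(U/4)^k$,
$$2^{i^*+j^*}<4\max_{k\ge0}\frac{N_k(F)}{U^k}\le4\max\{1,2^t/4\}=2^t.$$
The rule never gives a position to a factor that has reached its threshold while the other has not. So both thresholds are reached after $i^*+j^*\le t$ positions. ∎

It remains to compute the patterns. The numbers $N_k$ have $O(\log\mathrm{IN})$ bits and are obtained bottom-up by sum-by-key. The codewords are obtained by sorting the summands by code length and taking prefix sums of $2^{-|\kappa_a|}$. By multi-search, each tuple collects the codewords and the numbers $N_k$ used at the $O(1)$ unions and products above it. It then derives its pattern locally. All of this has linear load.

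One more round delivers the tuples. The rack with address prefix $\sigma$ receives exactly the tuples that match $\sigma$, so Lemma 1 bounds its load. Each result is emitted by the server with the least address that matches all its tuples.

**Theorem 1.** *For $\mathrm{IN}\ge p^{1+\epsilon}$, every r-hierarchical join has a deterministic $O(1)$-round algorithm with*
$$L(q)=O\big(\mathrm{IN}/q+L_{\rm instance}(q,\mathcal R)\big)$$
*on every instance $\mathcal R$, simultaneously for all powers of two $q\le p$.*

## 4 Line-3 Join

We now consider $R_1(A,B)\Join R_2(B,C)\Join R_3(C,D)$.

### 4.1 Lower bound

**Theorem 2.** *Let $\mathcal Q$ be acyclic but not r-hierarchical, and let $p\ge2^{17}q^8$. There are arbitrarily large instances $\mathcal R$ with the following property. If a nested cover has at most $q$ outer sets of size at most $\lambda_1\mathrm{OPT}(q,\mathcal R)$ and at most $p$ inner sets of size at most $\lambda_2\mathrm{OPT}(p,\mathcal R)$, where $\lambda_1,\lambda_2\ge1$, then $\lambda_1\lambda_2=\Omega(q)$.*

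In the instance, $R_2$ is a union of $p$ bicliques, and a server does best by taking one of them. A rack does best by taking all of $R_3$ and a $1/q$ fraction of $R_1$. However, every such division of $R_1$ cuts most bicliques into thin slices, and each slice needs its own copy of the biclique's $R_3$-tuples.

*Proof.* By (F4) and the embedding of Section 2, it suffices to treat the line-3 join.

**The instance.** Let $n=p/(8q)$ and $u=n/q$. Both are powers of two, and $u\ge2^{14}q^6$.

Take $\mathrm{dom}(B)=\mathbb F_n^2$, and let $B_1,\dots,B_p$ be all its lines having one of $8q$ fixed slopes. Take $\mathrm{dom}(C)=\mathbb F_u^2$, and let $C_1,\dots,C_p$ be all its lines having one of $8q^2$ fixed slopes. For any integer $w\ge8n$, set
$$R_1=[w]\times\mathrm{dom}(B),\qquad R_2=\bigcup_{j=1}^pB_j\times C_j,\qquad R_3=\mathrm{dom}(C)\times[qw].$$

Let $N=|R_1|=wn^2$, so that $|R_3|=N/q$. Each $B$-value occurs in at most $8qu\le w$ tuples of $R_2$. Splitting $\mathrm{dom}(B)$ into $q$ equal parts gives $\mathrm{OPT}(q,\mathcal R)\le3N/q$. Using one set per biclique gives $\mathrm{OPT}(p,\mathcal R)\le3wn$.

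After scaling $\lambda_1,\lambda_2$ by a constant, we may therefore assume that outer sets have size at most $\alpha N$, where $\alpha=\lambda_1/q$, and that inner sets have size at most $\lambda_2wn$. We may also assume $\lambda_2\le q$, since otherwise there is nothing to prove.

Each biclique carries $W=(wn)(qwu)$ results. Two bicliques share at most one tuple of $R_2$, so $|R_2|\ge pnu-\binom p2\ge pnu/2$. Hence $\mathrm{OUT}\ge pW/2$. Charge each result to one inner set that contains it and one biclique that carries it.

**Outer sets.** Fix an outer set, and let $X(b)$ be the fraction of the $w$ tuples of $R_1$ with value $b$ that it contains. Let $\bar X\le\alpha$ be the mean of $X$, and let $X_j$ be its mean on $B_j$. Call $j$ *rich* for this set if $X_j>2\alpha$.

For each slope, consider the mean-zero functions that are constant on the lines of that slope. Lines of different slopes meet in exactly one point, so these subspaces are mutually orthogonal. Bessel's inequality gives
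$$\frac1n\sum_j(X_j-\bar X)^2\le\mathrm{Var}(X)\le\alpha.$$
For a rich $j$, the difference $X_j-\bar X$ exceeds both $\alpha$ and $X_j/2$. So $X_j\le2(X_j-\bar X)^2/\alpha$, and therefore $\sum_{j\text{ rich}}X_j\le2n$.

The outer set contains at most $X_jW$ results of biclique $j$. Over all outer sets, at most $2nqW=pW/4$ results are charged to a biclique that is rich for the parent of their inner set. At least $pW/4$ results remain.

**Inner sets.** Fix an inner set. Let $x(b)$ and $y(c)$ be the fractions that it contains of the $R_1$-tuples of $b$ and of the $R_3$-tuples of $c$. Let $x_j$ and $y_j$ be their means on $B_j$ and $C_j$. The set contains at most $x_jy_jW$ results of biclique $j$.

The size bound gives $\sum_bx(b)\le\lambda_2n$ and $\sum_cy(c)\le\lambda_2u$. In particular, $\sum_jx_j\le8q\lambda_2$.

Let $J$ consist of the $\lceil\sqrt u\rceil$ indices with the largest $y_j$. Two lines share at most one point, so
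$$\sum_{j\in J}y_j\le\frac1u\left(\lambda_2u+\binom{|J|}2\right)\le2\lambda_2.$$
Hence $y_j\le2\lambda_2/\sqrt u$ for $j\notin J$. If $j$ is not rich for the parent, then $x_j\le2\alpha$. Summing separately inside and outside $J$,
$$\sum_{j\text{ not rich}}x_jy_j\le4\alpha\lambda_2+\frac{16q\lambda_2^2}{\sqrt u}\le4\alpha\lambda_2+\frac18.$$

At most $p$ inner sets must account for the remaining $pW/4$ results. Thus $\alpha\lambda_2\ge1/32$, that is, $\lambda_1\lambda_2\ge q/32$. ∎

Together with Theorem 1, this gives a dichotomy.

**Corollary 1.** *An acyclic join has $(1,1)$-instance-optimal algorithms for all $q\le p$ if and only if it is r-hierarchical.*

### 4.2 No instance is harder

Take any instance of any join, and a power of two $d\le q$. Merge an optimal cover by $q$ sets into $d$ sets $U_i$, each a union of $q/d$ members. Merge an optimal cover by $p$ sets into $p/d$ sets $V_j$, each a union of $d$ members. Give each $U_i$ to $q/d$ racks, and give the sets $U_i\cap V_j$ to the $p/d$ servers of those racks.

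This is a nested cover with $\lambda_1=q/d$ and $\lambda_2=d$. So Theorem 2 is tight along the whole trade-off for algorithms tailored to an instance. We do not claim that a single algorithm attains these ratios on all instances.

### 4.3 An output-optimal algorithm

A tree join of diameter 3 has a central relation $R_0(B,C)$ and some *leaf* relations at $B$ and at $C$. Assume $\mathrm{IN}\ge p^2$ and $K=\mathrm{OUT}/\mathrm{IN}\le p$. If $K\le q$, we use (F2). So let $K>q$, and write $V=\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}$.

Remove the dangling tuples. Let $w(b)$ and $w(c)$ be the numbers of leaf tuples containing $b$ and $c$. A tuple $(b,c)\in R_0$ lies in $\Omega(w(b)w(c))$ results. Define its *cost* as $\min\{w(b),w(c)\}$. By the Cauchy–Schwarz inequality, the total cost is $O(V)$.

The results through a set $E\subseteq R_0$ can be computed as follows. Take the tuples of $E$ with $w(c)\le w(b)$, and replace each leaf relation at $C$ by its join with them. Now $B$ occurs in every relation and the join is hierarchical, so (F1) applies. Treat the rest of $E$ symmetrically. On $p'$ servers that hold $N'$ tuples, the load is
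$$O\big((N'+\mathrm{cost}(E))/p'+\sqrt{\mathrm{OUT}/p'}\big). \tag{5}$$

**Step (1): Heavy values.** The tuples with $\max\{w(b),w(c)\}>K$ have total cost $O(\mathrm{OUT}/K)=O(\mathrm{IN})$. Process them on the whole cluster. Since $\sqrt{\mathrm{OUT}/p}\le\mathrm{IN}/p$, the load is linear.

**Step (2): Light values.** Pack the $B$-values of weight at most $K$ into $O(\sqrt q)$ groups of weight $O(\mathrm{IN}/\sqrt q)$, and do the same for $C$. Divide the remaining tuples of $R_0$ according to their pair of groups. Within each pair, pack them into batches with $O(\mathrm{IN}/q)$ tuples and cost $O(V/q)$. A single tuple costs at most $K\le V/q$, so $O(q)$ batches suffice in total.

Send each batch to a rack, together with the leaf tuples of its two groups. The rack load is $O(\mathrm{IN}/\sqrt q)$. The rack processes its batch internally. By (5), the server load is
$$O\big((\sqrt q\,\mathrm{IN}+V)/p+\sqrt{\mathrm{OUT}}\big)=O(V/p).$$

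**Theorem 3.** *For $\mathrm{IN}\ge p^2$ and $\mathrm{OUT}\le p\cdot\mathrm{IN}$, every tree join of diameter 3 can be computed in $O(1)$ rounds with*
$$L(r)=O\left(\frac{\mathrm{IN}}r+\min\left\{\frac{\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}}r,\frac{\mathrm{IN}}{\sqrt r}\right\}\right)$$
*for both $r=q$ and $r=p$. By (F3), both loads are output-optimal up to a factor $O(\log\mathrm{IN})$.*

## 5 Line-4 Join

Step (2) above sends each tuple of the central relation to only one rack. The join
$$R_1(A,B)\Join R_2(B,C)\Join R_3(C,D)\Join R_4(D,E)$$
has two central relations. A grid on $B$ and $D$ replicates both of them, and we show that the servers must pay for this.

In Theorems 4 and 5 we assume
$$\mathrm{IN}\ge p^2,\qquad q\le K=\mathrm{OUT}/\mathrm{IN}\le p,\qquad1\le s\le\sqrt q, \tag{6}$$
and $\Phi$ is as in (2).

### 5.1 Algorithm

If $q/s\ge\sqrt K$, then (F2) already has rack load $O(\mathrm{IN}/s)$ by (1). So assume $q/s<\sqrt K$.

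**Step (1): Forming cells.** Remove the dangling tuples. Chop $R_1\Join R_2$ with $\Delta=\lceil K\rceil$, and give each task its own copies of its tuples and a fresh $B$-value. Do the same for $R_3\Join R_4$ and $D$. By (3), the input size stays $O(\mathrm{IN})$. Each value of $B$ or $D$ now occurs in $O(K)=O(\mathrm{IN}/p)$ tuples.

Pack the $B$-values into $O(s)$ groups, each with $O(\mathrm{IN}/s)$ tuples of $R_1$ and $R_2$. Pack the $D$-values likewise. A *cell* is the sub-instance formed by one $B$-group and one $D$-group. There are $O(s^2)=O(q)$ cells, and they partition the results.

**Step (2): Decomposing the join.** Given a threshold $\tau\ge1$, a tuple of $R_1$ is *heavy* if its $B$-value occurs in more than $\tau$ tuples of $R_1$, and *light* otherwise. Classify $R_4$ by $D$ in the same way. Following the heavy/light method of [14], we split the join into
$$\begin{aligned}\mathcal Q_1&=R_1^H\Join(R_2\Join R_3\Join R_4),\\ \mathcal Q_2&=(R_1^L\Join R_2\Join R_3)\Join R_4^H,\\ \mathcal Q_3&=(R_1^L\Join R_2)\Join(R_3\Join R_4^L).\end{aligned}$$

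Regard each $\mathcal Q_i$ as a binary join of two lists of paths. Its *volume* is the total length of the two lists over all cells, counting only paths that extend to a result of $\mathcal Q_i$ in their cell.

A right path of $\mathcal Q_1$ lies in one cell and in more than $\tau$ results. A tuple of $R_1$ lies in $O(s)$ cells. So $\mathcal Q_1$ has volume $O(s\,\mathrm{IN}+\mathrm{OUT}/\tau)$, and the same holds for $\mathcal Q_2$. The join $\mathcal Q_3$ has $O(\tau\,\mathrm{IN})$ paths, each in $O(s)$ cells, so its volume is $O(s\tau\,\mathrm{IN})$.

**Lemma 2.** *A sub-join of volume $V$ can be computed with rack load $O(\mathrm{IN}/s)$ and server load $O((V+\sqrt K\,\mathrm{IN})/p)$.*

*Proof.* Send each cell to a rack, spread evenly over its servers. The rack removes the dangling tuples and counts the left and right paths of each key.

Chop the lists with $\Delta=\lceil(V+\mathrm{IN})/p\rceil$, without constructing them. Let $S_i$ be the total size of the tasks of cell $i$. Since $\mathrm{OUT}\le p\Delta^2$, (3) gives $\sum_iS_i=O(p\Delta)$. Allocate $\lceil qS_i/(p\Delta)\rceil$ racks to cell $i$, which is $O(q)$ racks in all, and send the whole cell to each of them.

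List the tasks of a cell in a fixed order, sorted by key, and number the servers of its racks from 0. Server $j$ takes the tasks that begin at an offset in $[j\Delta,(j+1)\Delta)$. These have total size at most $3\Delta$.

Each rack recomputes the counts and their prefix sums, and finds the tasks of its own servers by multi-search. A task consists of two ranges of ranks, whose paths are fetched by unranking. None of this communication leaves the rack.

Thus a rack receives $O(1)$ cells, and a server receives $O(q\,\mathrm{IN}/(sp)+\Delta)$ units. The claim follows from $q/s<\sqrt K$. ∎

**Step (3): Choosing a plan.** There is one plan for each term of the minimum in $\Phi$.

1. Set $\tau=\sqrt{K/s}$ and apply Lemma 2 to all three sub-joins. The server load is $O(\sqrt{sK}\,\mathrm{IN}/p)$.
2. Set $\tau=q/s$ and apply Lemma 2 to $\mathcal Q_1$ and $\mathcal Q_2$. For $\mathcal Q_3$, ignore the cells, construct its $O(\tau\,\mathrm{IN})$ paths, and join them on the whole cluster. This has server load $O(\tau\,\mathrm{IN}/p)$, and hence rack load $O(\mathrm{IN}/s)$ by (1). Since $s,\tau\le\sqrt K$, the overall server load is $O(\mathrm{OUT}/(p\tau))=O(sK\,\mathrm{IN}/(pq))$.
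3. Pack the $B$-values into $O(\sqrt p)$ groups of $O(\mathrm{IN}/\sqrt p)$ tuples. Collect these into $O(\sqrt q)$ bundles of $O(\sqrt{p/q})$ groups, and do the same for $D$. Give each pair of bundles to a rack, and each pair of their groups to one of its servers. The loads are $O(\mathrm{IN}/\sqrt q)$ and $O(\mathrm{IN}/\sqrt p)$.

Taking the best plan gives the following.

**Theorem 4.** *Under (6), the line-4 join can be computed in $O(1)$ rounds with rack load $O(\mathrm{IN}/s)$ and server load $O(\Phi\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}/p)$.*

### 5.2 Lower bound

**Theorem 5.** *Let $\mathcal Q$ have a minimal path of length 4, assume (6), and fix a constant $\gamma$ and a constant number of rounds. There is an instance with input size $\Theta(\mathrm{IN})$ and output size $\Theta(\mathrm{OUT})$ on which every tuple-based algorithm with rack load at most $\gamma\,\mathrm{IN}/s$ has server load*
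$$\Omega\left(\frac{\Phi\sqrt{\mathrm{IN}\cdot\mathrm{OUT}}}{p\log^3p}\right).$$

As in [12, 14], we use a random instance and a union bound over everything a machine might load. Here we must control sets of two sizes together. Each $C$-value links $g$ values of $B$ to $g$ values of $D$. A server gains a factor of $g$ by holding all of them, but its rack will usually contain only a few.

**Lemma 3.** *Let $g\le s\le n$ and $\tau\ge8$ be powers of two, and let $N=n\tau$. There is a line-4 instance with input size $4N$ and output size $Ng\tau^2$ that has the following property. Let $\mu$ be an integer with $1\le\mu\le n/(\tau g)$. Consider a nested cover in which each outer set has at most $N/s$ tuples of $R_1$ and each inner set has at most $\tau\mu$ tuples. Then at least one of the following holds:*

*(a) $g>1$, and there are $\Omega(\tau s/\log2s)$ outer sets;*

*(b) there are $\Omega\big(Ng/(\mu\log(\tau s)\log(n/\mu))\big)$ inner sets.*

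*Proof.* Let $\mathrm{dom}(B)$ and $\mathrm{dom}(D)$ be disjoint sets of size $n$, each divided into $g$ equal parts. Let $\mathrm{dom}(C)=[N/g]$. For each $j\in\mathrm{dom}(C)$, form a set $\Gamma_j$ by drawing one uniform value from each of the $2g$ parts. All draws are independent.

The relations $R_2$ and $R_3$ connect $j$ to the $B$-values and the $D$-values in $\Gamma_j$. Set $R_1=[\tau]\times\mathrm{dom}(B)$ and $R_4=\mathrm{dom}(D)\times[\tau]$. The input and output sizes are as claimed.

Let $k=2+\ln(\tau s)$. We show that, with positive probability, both of the following hold.

- **(A)** For every $X\subseteq\mathrm{dom}(B)$ of size $n/s$,
$$\sum_j(|X\cap\Gamma_j|-k)^+\le T_1:=\frac ns\,(2+\ln(es)).$$
- **(B)** For every admissible $\mu$ and every $Z\subseteq\mathrm{dom}(B)\cup\mathrm{dom}(D)$ of size $2\mu$,
$$\sum_{j:\,|Z\cap\Gamma_j|\ge2}|Z\cap\Gamma_j|\le T_2:=32\mu+2\mu\ln(en/\mu).$$

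For (A), fix $X$. The variable $z=|X\cap\Gamma_j|$ is a sum of independent indicators and has mean $g/s\le1$. So $\mathbb E e^z\le e^2$, and
$$\mathbb Ee^{(z-k)^+}\le1+e^{2-k}=1+\frac1{\tau s}.$$
There are at most $n\tau$ indices $j$, and they are independent. By Markov's inequality, $X$ violates (A) with probability at most $e^{n/s-T_1}$. There are at most $(es)^{n/s}$ sets $X$, so (A) fails with probability at most $e^{-n/s}\le1/e$.

For (B), fix $\mu$ and $Z$. Now $z=|Z\cap\Gamma_j|$ has mean $\nu=2g\mu/n\le1/4$, and $\Pr[z=i]\le\nu^i/i!$. Hence
$$\mathbb Ee^{z\mathbf 1[z\ge2]}\le1+\sum_{i\ge2}\frac{(e\nu)^i}{i!}\le1+(e\nu)^2.$$
Moreover, $(N/g)(e\nu)^2=4e^2\mu\cdot(\tau g\mu/n)\le30\mu$. So $Z$ violates (B) with probability at most $e^{30\mu-T_2}$. There are at most $(en/\mu)^{2\mu}$ sets $Z$, so (B) fails with probability at most $\sum_{\mu\ge1}e^{-2\mu}<1/6$.

Fix an instance that satisfies (A) and (B).

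**Outer sets.** For an outer set, let $X(b)$ be the fraction of the $R_1$-tuples of $b$ that it contains, and let $X_j=\sum_{b\in\Gamma_j}X(b)$. The function $\sum_j(X_j-k)^+$ is convex and nondecreasing on the polytope
$$\Big\{X\in[0,1]^n:\ \sum_bX(b)\le n/s\Big\},$$
whose vertices are 0/1 vectors. By (A), it is therefore at most $T_1$.

Call $j$ *rich* if $X_j>2k$. Then $\sum_{j\text{ rich}}X_j\le2T_1$, so the outer set contains at most $2T_1g\tau^2$ results through rich values. If $g=1$, no value is rich. If such results, over all outer sets, make up half of the output, then there are at least $N/(4T_1)$ outer sets, and (a) holds.

**Inner sets.** Otherwise, at least half of the results lie in an inner set for whose parent their $C$-value is not rich. Fix an inner set. Define fractions $x(b)$ for $R_1$ and $y(d)$ for $R_4$, and let $x_j$ and $y_j$ be their sums over $\Gamma_j$. Both $x$ and $y$ have total at most $\mu$.

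Let $J$ be the set of values that are not rich for the parent, so that $x_j\le2k$ on $J$. The inner set contains at most $\tau^2\sum_{j\in J}x_jy_j$ results through $J$. This sum is linear and nondecreasing in $y$, so we may replace $y$ by the indicator of a set $Y$ of size $\mu$.

By (B), applied to any superset of $Y$ of size $2\mu$, the terms with $y_j\ge2$ contribute at most $2kT_2$.

The other terms contribute at most $\sum_{j:\,y_j=1}x_j$, where we no longer restrict $j$ to $J$. This is linear in $x$, so we may replace $x$ by the indicator of a set $X'$ of size $\mu$. Every nonzero term then has $|(X'\cup Y)\cap\Gamma_j|\ge2$, and (B) bounds the sum by $T_2$.

Thus an inner set accounts for at most $(2k+1)T_2\tau^2$ of these $Ng\tau^2/2$ results, and (b) holds. ∎

*Proof of Theorem 5.* By the embedding, it suffices to treat the line-4 join. We may assume that $p$ is large. Let $N$ be the power of two in $(\mathrm{IN}/2,\mathrm{IN}]$. Choose a power of two $s'=\Theta(s)$ such that a rack ever holds at most $N/s'$ tuples of $R_1$. This is automatic for $s'=1$.

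For a large constant $c_0$, let $\tau_0$ be the least power of two that is at least
$$\max\left\{8,\ \sqrt{K/s'},\ \frac{c_0\,q\log2s'}{s'},\ \frac K{\sqrt p}\right\}.$$
If $\tau_0^2\le K$, set $\tau=\tau_0$, and let $g\le s'$ be the largest power of two not exceeding $K/\tau^2$. Otherwise set $g=1$, and let $\tau\ge8$ be a power of two of order $\sqrt K$. In both cases
$$g\tau^2=\Theta(K),\qquad\tau g=O(\sqrt p),\qquad\tau g=\Omega\big(\max\{\sqrt K,K/\tau_0\}\big)=\Omega\big(\Phi\sqrt K/\log p\big).$$

Take the instance of Lemma 3 with parameters $g$, $s'$, $\tau$ and $n=N/\tau$. There are only $q$ outer sets, so either $g=1$ or the choice of $c_0$ excludes (a).

Let $L\ge N/p$ bound the size of the inner sets, and let $\mu=\lceil L/\tau\rceil$. Since $N/p\ge\tau$, we have $L\ge\tau\mu/2$.

If $\mu>n/(\tau g)$, then $L>N/(2\tau g)=\Omega(N\tau g/p)$. Otherwise (b) holds. In that case $n/\mu\le p$ and there are only $p$ inner sets, so $L=\Omega(N\tau g/(p\log^2p))$. Substituting the lower bound on $\tau g$ completes the proof. ∎

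**Corollary 2.** *Let $p\ge q^{5/2}$, and let $\mathcal Q$ be acyclic with a minimal path of length 4. An algorithm that is $(\lambda_1,\lambda_2)$-output-optimal in the range $\mathrm{IN}\ge p^2$, $\mathrm{OUT}\le p\cdot\mathrm{IN}$ has*
$$\lambda_1\lambda_2^2=\Omega(q^{1/\rho}/\log^6p).$$
*For the line-4 join, $\lambda_1\lambda_2^2=\Omega(\sqrt q/\log^6p)$. This is tight in that range, up to factors polylogarithmic in $\mathrm{IN}$, for every $1\le\lambda_1\le\sqrt q$.*

*Proof.* We may assume that $q$ is large. Take $K=q^2$ and $\mathrm{IN}=2p^2$. By (F5), the rack load is $O(\mathrm{IN}/s)$ for $s=q^{1/\rho}/\lambda_1$. If $s<1$, we are done. Otherwise $s\le\sqrt q$ because $\rho\ge3$, and $\Phi=\sqrt s$. Comparing Theorem 5 with (F2) gives $\lambda_2=\Omega(\sqrt s/\log^3p)$.

For the line-4 join, Theorem 4 attains rack load $O(\mathrm{IN}/\sqrt q)$, so we may take $s=\sqrt q/\lambda_1$ instead. Tightness follows from (F3), using Theorem 4 and $\Phi\le\sqrt s$ when $K\ge q$, and (F2) when $K<q$. ∎

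**Remark.** The best common ratio for the line-4 join in this range is therefore $\tilde\Theta(q^{1/6})$. Tree joins of diameter at most 2 are hierarchical, so Theorems 1 and 3 and Corollary 2 classify all tree joins in this range. We leave open output-optimality for the other acyclic joins whose longest minimal path has length 3.

## 6 Cache-Oblivious Joins

Consider one machine with a memory of $M$ tuples and blocks of $\beta$ tuples, where $M\ge\beta^2$ and $M$ exceeds a suitable constant. As in [13], an algorithm is tuple-based and emits a result when all its tuples are in memory. We require it to read its input. It is *cache-oblivious* [7] if its sequence of operations does not depend on $M$ or $\beta$.

An execution with $T$ I/Os can be cut into $O(1+T\beta/M)$ runs, each involving at most $2M$ distinct tuples. Counting restrictions of results, every algorithm therefore needs
$$\Omega\left(\frac{\mathrm{IN}+\Lambda}\beta\right)\text{ I/Os},\qquad\text{where }\Lambda=\max_{S\ne\emptyset}\frac{|\mathcal Q(\mathcal R,S)|}{M^{|S|-1}}.$$

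For a cache-oblivious algorithm, two memory sizes $M_1>M_2$ cut the same sequence of results, into $n_1$ and $n_2$ runs. The first cut and the common refinement of the two form a nested cover. It has $n_1$ outer sets of size at most $2M_1$, and at most $n_1+n_2$ inner sets of size at most $2M_2$.

**Theorem 6.** *Every r-hierarchical join has a cache-oblivious algorithm that makes $O((\mathrm{IN}\log\mathrm{IN}+\Lambda)/\beta)$ I/Os on every instance. For any other acyclic join, every cache-oblivious algorithm is worse than a cache-aware one by a factor $\mathrm{IN}^{\Omega(1)}$ on some instances and memory sizes.*

*Proof.* Compute the patterns of Section 3 with $O(1)$ merge sorts and scans. Write $\ell$ for the function $\ell_F$ of the whole expression.

Traverse the bit strings $\sigma$ depth-first, keeping on a stack the list of tuples that match $\sigma$. Each list is obtained by scanning that of its parent. Stop at the first depth where $\ell\le1$, which is $O(\log\mathrm{IN})$, and emit results as in Section 3.

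By Lemma 1 and the geometric decay of $\ell$, a call at depth $i$ and its descendants use $O(\ell(i))$ contiguous space. Let $t$ be the first depth with $\ell(t)\le\delta M$, for a small constant $\delta$. A call at depth $t$ fits in memory, and $2^t\ell(t)\le2\cdot2^{t-1}\ell(t-1)$ if $t>0$. So the traversal makes
$$O\Big(\big(\mathrm{IN}+\sum_{i<t}2^i\ell(i)\big)/\beta\Big)$$
I/Os. If $k$ attains the maximum in $\ell(i)$, then $2^i\ell(i)=N_k/\ell(i)^{k-1}$. The terms with $k=1$ sum to $O(\mathrm{IN}\log\mathrm{IN})$. For each $k\ge2$, the terms are bounded by a geometric series with sum $O(N_k/M^{k-1})=O(\Lambda)$.

For the second claim, take the instance of Theorem 2 with $p=2^{17}q^8$ and $w=8n$, so that $\mathrm{IN}=q^{O(1)}$. Let $M_1$ and $M_2$ be suitable constant multiples of $\mathrm{OPT}(q,\mathcal R)$ and $\mathrm{OPT}(p,\mathcal R)$. Cache-aware algorithms tailored to $\mathcal R$ build the optimal covers by sorting, with $\tilde O(qM_1/\beta)$ and $\tilde O(pM_2/\beta)$ I/Os.

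Suppose a cache-oblivious algorithm is within a factor $\lambda$ of both. Merge consecutive runs until the first cut has at most $q$ runs and the second has at most $p/2$. The resulting nested cover has ratios $\tilde O(\lambda)$ at both levels, so Theorem 2 gives $\lambda=\tilde\Omega(\sqrt q)$. ∎

For the line-4 join, the gap remains even against algorithms that know only the input and output size.

**Theorem 7.** *Let $x$ be a large power of two, and let $\mathrm{IN}=4x^{10}$, $\mathrm{OUT}=x^{18}$, $M_1=x^8/2$, $M_2=x^5/2$ and $\beta^2\le M_2$. All line-4 instances of these sizes can be computed with $\tilde O(x^{12}/\beta)$ I/Os in memory $M_1$, and with $\tilde O(x^{14}/\beta)$ I/Os in memory $M_2$. On one such instance, every cache-oblivious algorithm exceeds one of these bounds by a factor $\tilde\Omega(\mathrm{IN}^{1/10})$.*

*Proof.* In memory $M_1$, perform Step (1) of Section 5.1 by sorting, with $\Delta$ and the group size equal to small constant fractions of $M_1$. By (3), the input size stays $O(\mathrm{IN})$. Loading each of the $O((\mathrm{IN}/M_1)^2)$ cells takes $O(x^{12}/\beta)$ I/Os in total.

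In memory $M_2$, construct the path lists of $\mathcal Q_1,\mathcal Q_2,\mathcal Q_3$ by sorting, with $\tau=x^4$ and without cells. They have total length $O(x^{14})$. Chop them with $\Delta$ a small constant fraction of $M_2$, and load each task. By (3), this takes $\tilde O(x^{14}/\beta)$ I/Os.

For the lower bound, apply Lemma 3 with $g=s=\mu=x^2$, $\tau=x^3$ and $n=x^7$. Then $2M_1=N/s$ and $2M_2=\tau\mu$. So $n_1=\tilde\Omega(x^5)$ or $n_1+n_2=\tilde\Omega(x^{10})$. Hence the algorithm makes $\tilde\Omega(x^{13}/\beta)$ I/Os in memory $M_1$, or $\tilde\Omega(x^{15}/\beta)$ I/Os in memory $M_2$. ∎
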